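# The Price of Unknown Clusters in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a recommender must lose because it has to discover its user clusters while serving them. In the online clustering of bandits protocol, we compare a learner with the best algorithm that is told the $m$ cluster vectors and their frequencies in advance. For every fixed $m\ge4$, the worst-case difference in regret over $T$ rounds is $T^{1-1/(2m-1)}$, up to logarithmic factors. The upper bound depends neither on the number of users nor on any separation between clusters, and one algorithm attains it without knowing $m$. The lower bound rules out a $\sqrt T$ rate already for two clusters.

## 1 Introduction

A content recommendation service typically has many users and sees each of them rarely. It can personalize only by carrying over to one user what it has learned from the others. Gentile, Li and Zappella (2014) formalized this task as *online clustering of bandits*: $n$ users arrive in random order, and each belongs to one of $m$ unknown groups that share a linear payoff function. Their goal was a $\sqrt T$ regret bound governed by $m$ rather than $n$.

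Their algorithm, CLUB, reaches this goal after a transient in which every user is classified. The transient costs at least of order $n/\gamma^2$ in their bound, where $\gamma$ is the distance between clusters. Later analyses of this model keep such a term (Appendix A.5 discusses related work). These guarantees therefore say nothing when users have few visits. Gentile et al. left this cold-start regime open, and it is where sharing information matters most.

Part of the transient is unavoidable, since even a service that knows the clusters must find out which one each user belongs to. The rest is the price of not knowing the clusters. We isolate this price by subtracting from the learner's regret the smallest regret achievable with full knowledge of the population. Is the difference of order $\sqrt T$, whatever the number of users?

We show that it is not, and that the number of clusters enters the *exponent*. For $m\ge4$ the minimax rate is
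$$T^{\,1-\frac1{2m-1}} .$$

The lower bound comes from a birthday phenomenon. Two populations with $m$ clusters can look identical until some user has made $2m-1$ visits, and yet call for different treatment of a newcomer. Under random arrivals, the first such user appears after about $n^{1-1/(2m-1)}$ rounds.

The upper bound has to hold for all $n$ at once. When users have many visits ahead of them, the best action today can depend on details of the population that the data will reveal only much later. We bound this dependence by interpolating the payoff of a long interaction with the outcomes of short ones. The interpolation is least stable when almost all cluster vectors nearly coincide, and in that case wrong actions are cheap. The two effects balance at the exponent of the lower bound.

## 2 Learning Model

Let $V=\{1,\dots,n\}$ be the set of users and $\mathcal B=\{u\in\mathbb R^d:\|u\|\le1/2\}$. A *population* $\mu$ is a probability distribution on at most $m$ points of $\mathcal B$, the cluster vectors. Each user $i$ independently receives a hidden vector $\theta_i\sim\mu$, which never changes. Clusters may be arbitrarily close and arbitrarily rare.

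In round $t=1,\dots,T$, the learner receives a uniformly random user $i_t$ and a *menu* $C_t$, a finite nonempty subset of the unit ball. Menus are drawn from a distribution $\mathcal D$, independently of everything else. The learner selects $x_t\in C_t$ and observes a payoff $a_t\in\{-1,+1\}$ with conditional mean $\theta_{i_t}^\top x_t$. We assume $T\ge\max\{n,2\}$, and write $\tau=T/n$ for the average number of visits per user.

Our only condition on the menus is that, for some $\lambda>0$,
$$\mathbb E\min_{x\in C}\,(v^\top x)^2\ge\lambda\qquad\text{for all unit vectors }v. \tag{1}$$
Gentile et al. derive this inequality from their variance hypothesis in the proof of their Claim 1. For $c$ independent items uniform on the sphere, it holds with $\lambda=1/(8c^2d)$. It always implies $d\le1/\lambda$.

We depart from their setting in three respects. Cluster membership is random, and payoffs are binary; these choices make the best algorithm for a population well defined. Also, cluster vectors need not have equal lengths, a freedom that our lower bound uses.

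Let $r(u,C,x)=\max_{x'\in C}u^\top(x'-x)\in[0,1]$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T r(\theta_{i_t},C_t,x_t).$$
No bound on $R_T$ alone can be both sublinear and free of $n$. For instance, with two clusters at distance of order $\sqrt{n/T}$, every algorithm can be forced to have regret of order $\sqrt{nT}$.

Our *reference value* $R_T^*$ is the minimum of $R_T$ over all algorithms, including those designed for the given $\mu$ and $\mathcal D$. We study the *excess regret*
$$\mathcal E_T=R_T-R_T^* .$$
Equivalently, $\mathcal E_T$ is the expected payoff lost relative to the best algorithm for the instance.

The reference value comes from a single-user recursion. A *belief* $\rho$ is a distribution on $\mathcal B$. We write $\rho[f]=\int f\,d\rho$, and $\bar\rho$ for the mean of $\rho$. For a list $z$ of item–payoff pairs, let
$$\Lambda_z(u)=\prod_{(x,a)\in z}\frac{1+a\,u^\top x}{2},$$
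and let $\rho|z$ be the posterior, proportional to $\Lambda_z\,\rho$. Set $U_{T+1}=0$ and
$$\begin{aligned}
Q_t(\rho,C,x)&=\rho[r(\cdot,C,x)]+\sum_{a=\pm1}\frac{1+a\,\bar\rho^\top x}{2}\,U_{t+1}\big(\rho|(x,a)\big),\\
U_t(\rho)&=\Big(1-\frac1n\Big)U_{t+1}(\rho)+\frac1n\,\mathbb E_{C\sim\mathcal D}\min_{x\in C}Q_t(\rho,C,x).
\end{aligned} \tag{2}$$
Thus $U_t(\rho)$ is the least regret achievable in rounds $t,\dots,T$ on one user drawn from $\rho$. The *gap* of an item is
$$A_t(\rho,C,x)=Q_t(\rho,C,x)-\min_{x'\in C}Q_t(\rho,C,x')\ge0 .$$
Let $\mu_{i,t}$ be the posterior of $\theta_i$ under $\mu$ before round $t$. Appendix A.3 shows that $R_T^*=nU_1(\mu)$ and that every algorithm satisfies
$$\mathcal E_T=\mathbb E\sum_{t=1}^TA_t(\mu_{i_t,t},C_t,x_t). \tag{3}$$

## 3 The Algorithm

Our algorithm, Empirical Bayes Clustering of Bandits (EBCLUB), is given in Figure 1. It never assigns a user to a cluster. At doubling times it fits a population to all the data, and it then serves each user optimally for the fitted population. A likelihood test protects users whom the fit describes badly, by serving them from their own data alone.

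Fix a $1/T$-net of $\mathcal B$ with at most $(1+T)^d$ points. Let $\mathcal N_j$ be the set of distributions on at most $j$ net points whose weights are multiples of $T^{-2}$, so that $|\mathcal N_j|\le T^{5dj}$. Let $\omega$ be the uniform distribution on $\mathcal B$, and put $\beta=T^{-4}$.

---

**Figure 1: the EBCLUB algorithm.**

Play round 1 arbitrarily. At the end of each round $t=1,2,4,8,\dots$, start a new *epoch*:

1. Let $z_i$ be the list of item–payoff pairs of user $i$ so far. Choose $j\le T$ and $\hat\mu\in\mathcal N_j$ to maximize
$$\sum_{i\in V}\log\hat\mu[\Lambda_{z_i}]-20\,d\,j^2\log T .$$
2. In rounds $t+1,\dots,\min\{2t,T\}$, serve each user $i$ with a fresh copy of the policy $\pi(\hat\mu|z_i)$.

**Policy $\pi(\rho)$.** Let $z$ be the list of pairs observed since this copy was started. At a visit in round $s$ with menu $C$:

- If $\rho[\Lambda_z]\ge\beta\,\omega[\Lambda_z]$, select $x\in C$ minimizing $Q_s(\rho|z,C,x)$.
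- Otherwise, select the item with the largest inner product with the mean of $\omega|z$.

---

### 3.1 Implementation

The algorithm uses neither $m$ nor $\lambda$. The menu distribution enters only through (2). When $\mathcal D$ is unknown, each epoch evaluates (2) with the empirical distribution of the menus seen before that epoch. We call this the *empirical version*; its only inputs are $n$, $d$ and $T$.

Our results are statistical. Step 1 is an exhaustive search and (2) is a dynamic program over beliefs, so we claim nothing comparable to the running time of CLUB.

### 3.2 Regret Analysis

The $\tilde O$-notation hides a polynomial in $m$, $1/\lambda$ and $\log T$ whose degree and coefficients are absolute constants. In particular, it hides nothing exponential in $m$. Proofs are in the appendix.

**Theorem 1.** *Let $\mu$ have at most $m$ clusters, where $m\ge2$, and let $\mathcal D$ satisfy (1). Then EBCLUB satisfies*
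$$\mathcal E_T=\tilde O\Big(T^{1-\frac1{2m-1}}\Big)\qquad\text{if } m\ge4, \tag{4}$$
*and, for every $m\ge2$,*
$$\mathcal E_T=\tilde O\Big(\min\Big\{\tau^{\frac2{2m-1}}\,T^{1-\frac1{2m-1}},\ \ n^{-\frac1{4m}}\sqrt{nT}\Big\}\Big). \tag{5}$$
*The empirical version satisfies the same bounds plus $\tilde O(T^{6/7})$. In particular, it satisfies (4).*

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $m\ge2$, $n\ge1$ and $T\ge c_0m^{11}n$. In dimension $d=2$ there exist*

- *a menu distribution, made of two i.i.d. unit vectors, that satisfies (1) with $\lambda\ge1/(c_0m^6)$, and*
- *two populations with $m$ clusters each,*

*such that every algorithm, even one that knows these three objects, has on one of the two populations*
$$\mathcal E_T\ \ge\ \frac1{c_0m^{12}}\;n^{-\frac1{2m-1}}\sqrt{nT}. \tag{6}$$

**Remark 1.** For $n=\lfloor T/(c_0m^{11})\rfloor$, the right side of (6) is at least $T^{1-1/(2m-1)}/\mathrm{poly}(m)$. Hence (4) is optimal, up to the hidden factor, among bounds that hold for every number of users. For $m=2$ and $m=3$, the first bound in (5) gives the optimal exponents $2/3$ and $4/5$ over the range where $\tau$ is at most polylogarithmic. We do not determine the worst case over all $n$ for these two values of $m$.

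**Remark 2.** Treating users independently costs $\tilde O(\sqrt{nT})$. Bounds (5) and (6) show that, at every horizon covered by Theorem 2, the minimax excess regret is a fraction $n^{-\Theta(1/m)}$ of this, up to the hidden factors. So the coefficient of $\sqrt T$ must grow with $n$, at least as $n^{1/6}$ for two clusters.

**Remark 3.** Separation does not improve the exponent. With $n$ as in Remark 1, the clusters in the proof of Theorem 2 have frequencies and mutual distances at least $1/\mathrm{poly}(m)$. This is consistent with the analysis of CLUB, whose transient term exceeds $T$ on these instances.

**Remark 4.** Taking $m$ of order $\log T$ in Remark 1 gives $\mathcal E_T\ge T/\mathrm{polylog}(T)$. Without a bound on the number of clusters, no rate $T^{1-\epsilon}$ is possible, even in the plane.

## A Appendix

### A.1 Proof of Theorem 1

Put $k=2m-1$. The letter $K\ge1$ denotes a quantity bounded by an absolute polynomial in $m$, $1/\lambda$ and $\log T$; it may change from line to line. We may assume $m\le T$ and $1/\lambda\le T$, since otherwise the claims follow from $\mathcal E_T\le T$. We treat known $\mathcal D$ here and the empirical version in Appendix A.4.

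Two devices are used throughout the analysis. The algorithm itself uses neither.

*Probes.* Consider one visit, served by any rule. Let $\Sigma$ be the expectation of $xx^\top$ given the past, where $x$ is the selected item. By (1), $\Sigma\succeq\lambda I$. For a user with vector $u$, the vector $Y=a\Sigma^{-1}x$ has conditional mean $u$ and norm at most $1/\lambda$.

Draw a uniform coordinate $l$, and output $e_l$ with probability $(1+\lambda Y_l)/2$ and $-e_l$ otherwise. We call the output a *probe*. It equals $\pm e_l$ with probability $(1\pm\lambda u_l)/(2d)$. Thus successive visits yield probes that are i.i.d. given $u$, with a law that does not depend on the rule.

Let $\hat u$ be $d/\lambda$ times the average of $b$ probes, with $\hat u=0$ if $b=0$. It has norm at most $d/\lambda$, and is unbiased when $b\ge1$. By Hoeffding's inequality, there is a quantity $K_0\ge d/\lambda$ of type $K$ such that
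$$\mathbb P_u\big(\|\hat u-u\|>K_0/\sqrt{b+1}\big)\le\beta^2 . \tag{7}$$

*Delay.* Suppose that some visits of a user are set aside, by a rule that looks only at arrival times and private coins. A policy can be run on the remaining visits, by presenting the $j$-th of them as if it occurred at the time of the user's $j$-th visit. Given the arrival times and the user's vector, this run is distributed as an initial segment of an ordinary run. Since $r\ge0$, the expected regret on these visits is at most that of an ordinary run.

The first lemma says that optimal play pays little for information when the belief is concentrated.

**Lemma 1.** *Let $x^*$ minimize $Q_t(\rho,C,\cdot)$. For every $u_0\in\mathcal B$,*
$$r(u_0,C,x^*)\le K\,\rho\big[\|\cdot-u_0\|\big]+T\beta .$$
*Moreover, $|Q_t(\rho,C,x)-U_{t+1}(\rho)|\le K$ for all $x\in C$.*

*Proof.* Put $\sigma=\rho[\|\cdot-u_0\|]$, and let $I(x)$ be the sum over $a$ in the first line of (2). An observation can be ignored, so $I(x)\le U_{t+1}(\rho)$.

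For a reverse inequality, consider the following policy from round $t+1$ on.

1. Serve the first $b=\lceil4K_0^2\rceil$ visits with the best item for $u_0$. On a user with vector $u$, each costs at most $2\|u-u_0\|$.
2. Form $\hat u$ from their probes, and draw a sign $\tilde a$ whose mean is $\hat u^\top x$ clipped to $[-1,1]$.
3. Run, with delay, the policy attaining $U_{t+1}(\rho|(x,\tilde a))$.

By (7), clipping occurs with probability at most $\beta^2$. It changes the mean by at most $\beta^2d/\lambda\le\beta$. So, given $u$, the law of $\tilde a$ is within $\beta$ in total variation of a real payoff of $x$. Consequently
$$0\le U_{t+1}(\rho)-I(x)\le2b\sigma+T\beta .$$
This gives the second claim, because $\sigma\le1$.

Let $x_0$ be the best item of $C$ for $u_0$. From $Q_t(\rho,C,x^*)\le Q_t(\rho,C,x_0)$ we get $\bar\rho^\top(x_0-x^*)\le2b\sigma+T\beta$. Replacing $\bar\rho$ by $u_0$ adds at most $2\sigma$. ∎

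**Lemma 2.** *Fix a belief $\rho$ and the arrival times of a user served by $\pi(\rho)$.*

1. *If the user's vector is drawn from $\rho$, the second branch of the policy is ever used with probability at most $\beta$.*
2. *For every vector $u\in\mathcal B$, with probability at least $1-\beta$, the regret at the $j$-th visit is at most $K/\sqrt j$ for all $j$.*

*Proof.* Under $\rho$, the ratio $\omega[\Lambda_z]/\rho[\Lambda_z]$ is a nonnegative martingale with mean one. Part 1 is the maximal inequality.

For part 2, the Hellinger affinity between two signs with means $p$ and $p'$ is at most $1-(p-p')^2/8$. By (1), after $j$ visits,
$$\mathbb E_u\sqrt{\Lambda_z(v)/\Lambda_z(u)}\le\exp\big(-j\lambda\|v-u\|^2/8\big).$$
The function $\log\Lambda_z$ is $2j$-Lipschitz on $\mathcal B$. Markov's inequality and a union bound over the net and over $j\le T$ therefore give, with probability at least $1-\beta$,
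$$\Lambda_z(v)\le\Lambda_z(u)\exp\big(K-j\lambda\|v-u\|^2/4\big)\quad\text{for all $j$ and all }v\in\mathcal B .$$

The set $u+(\mathcal B-u)/T$ has $\omega$-measure $T^{-d}$, so $\omega[\Lambda_z]\ge e^{-2}T^{-d}\Lambda_z(u)$. Hence whichever prior $\varrho\in\{\rho,\omega\}$ the policy is using satisfies $\varrho[\Lambda_z]\ge e^{-K}\Lambda_z(u)$.

Its posterior thus gives mass at most $\exp(K-j\lambda s^2/4)$ to $\{v:\|v-v_{\!}{}^{\phantom{|}}\!\!\!\!\phantom{v}\hspace{-0.55em}\|\}$-type tails; precisely, to the set of points at distance more than $s$ from $u$. It follows that
$$(\varrho|z)\big[\|\cdot-u\|\big]\le K/\sqrt{j+1}.$$
In the first branch, apply Lemma 1 with $u_0=u$. In the second, the regret is at most twice this quantity. ∎

An *$M$-test* is a randomized procedure that serves one user at most $M$ times, with fresh menus and arbitrary adaptive choices, and outputs a number in $[-1,1]$. We identify it with its expected output $g(u)$, and define
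$$D_M(\rho,\rho')=\sup_{M\text{-tests }g}\big|\rho[g]-\rho'[g]\big|\ \in[0,2].$$
For $y\ge1$, let $M(y)=\lceil c_1y\log T\rceil$. The absolute constant $c_1$ is chosen so that a binomial variable with mean at most $y$ exceeds $M(y)/2-1$ with probability at most $\beta^2$.

Fix the epoch that starts after round $t$, and put $h=t/n$ and $\bar h=\max\{1,h\}$. Consider a user whose vector has law $\rho$ at the start of the epoch and who is served by $\pi(\rho')$. Let $\mathcal L(\rho,\rho')$ be the expected sum, over the epoch, of the gaps $A_s$ evaluated at the true posteriors.

**Lemma 3.** *For any $u_0\in\mathcal B$, write $\sigma(\rho)=\rho[\|\cdot-u_0\|]$. Up to additive terms $O(T^{-2})$,*
$$\begin{aligned}
\text{(a)}\quad&\mathcal L(\rho,\rho')\le\min\{h,\ K\sqrt h\},\\
\text{(b)}\quad&\mathcal L(\rho,\rho')\le K\min\{1,h\}\,\sqrt\tau\,D_{M(\tau)}(\rho,\rho'),\\
\text{(c)}\quad&\mathcal L(\rho,\rho')\le Kh\,\big(\sigma(\rho)+\sigma(\rho')+D_{M(\bar h)}(\rho,\rho')\big).
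\end{aligned}$$

*Proof.* By telescoping (2), $\mathcal L$ equals the expected regret in the epoch, plus the expected optimal regret after it, minus $U_{t+1}(\rho)$. By delay, the middle term is at most $U_{t+1}(\rho)$. Thus $\mathcal L$ is at most the expected regret in the epoch. Part (a) follows from $r\le1$ and Lemma 2.

For the other parts, fix $L$ arrival times. Let $f(u)$ be the expected regret of $\pi(\rho')$ minus that of $\pi(\rho)$ over these visits. Run the two policies one after the other on the same user, and let $W$ be the total payoff of $\pi(\rho)$ minus that of $\pi(\rho')$. Then $f(u)=\mathbb E_uW$.

By Lemma 2 and Azuma's inequality, for every $u$, each total payoff is within $K\sqrt L$ of $L\,\mathbb E\max_{x\in C}u^\top x$, except with probability $O(\beta)$. So $W$, clipped at $\pm K\sqrt L$ and rescaled, is a $2L$-test, and
$$\big|\rho[f]-\rho'[f]\big|\le K\sqrt L\,D_{2L}(\rho,\rho')+O(T\beta). \tag{8}$$

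(b) The user visits during the epoch with probability at most $\min\{1,h\}$. Condition on the time of the first such visit. Let both policies run until round $T$, and average $f$ over the later arrival times.

By Lemma 2, $\pi(\rho)$ is within $T\beta$ of optimal for $\rho$, and $\pi(\rho')$ is within $T\beta$ of optimal for $\rho'$. Gaps are nonnegative, so their expected sum over the epoch is at most the total suboptimality of $\pi(\rho')$ under $\rho$. This is at most $\rho[f]+T\beta$, while $\rho'[f]\le T\beta$. Now apply (8), using that $2L\le M(\tau)$ except with probability $\beta^2$.

(c) Let $R(u)$ and $R'(u)$ be the expected regrets of $\pi(\rho)$ and $\pi(\rho')$ within the epoch. By (8) and $\mathbb E\sqrt L\le\mathbb EL\le h$,
$$\mathcal L\le\rho[R']\le\rho[R]+\rho'[R']+KhD_{M(\bar h)}(\rho,\rho')+O(T\beta).$$
The function $r$ is 2-Lipschitz in $u$, and $\sigma(\rho|z)$ is a martingale under $\rho$. Lemma 1 and part 1 of Lemma 2 therefore give $\rho[R]\le Kh\sigma(\rho)+O(T^2\beta)$. The same argument bounds $\rho'[R']$. ∎

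The next lemma controls every long adaptive experiment by a short sequence of probes. Let $\Delta_\ell(\mu,\mu')$ be the $L^1$ distance between the laws of $\ell$ probes of a single user drawn from $\mu$ or from $\mu'$.

For two populations with at most $m$ clusters each, let $S$ be the union of their supports, so that $|S|\le k+1$. Their *width* $w\in(0,1]$ is the least diameter of a $k$-point subset of $S$. We set $w=1$ if $|S|<k$.

**Lemma 4.** *Let $1\le b\le\min\{M,T\}$ be an integer, and let $\ell=(k+1)b-1$. Then*
$$D_M(\mu,\mu')\le K^k\Big(\frac Mb\Big)^{\frac{k-2}2}\min\Big\{\frac Mb,\ \frac1{w^2}\Big\}\,\big(\Delta_\ell(\mu,\mu')+\beta\big).$$

*Proof.* Fix an $M$-test $g$. We construct a bounded function of $\ell$ probes whose expectation nearly equals $g$ on $S$.

*Step 1: derivatives.* The function $g$ is a polynomial. For $u\in\mathcal B$ and $v\in\mathbb C^d$, the value $g(u+v)$ is the $\mathbb P_u$-expectation of the output multiplied by
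$$\prod_j\Big(1+\frac{a_j\,v^\top x_j}{1+a_j\,u^\top x_j}\Big).$$
Each factor has conditional mean square modulus
$$1+\frac{|v^\top x_j|^2}{1-(u^\top x_j)^2}\le1+\frac43\|v\|^2 .$$
Hence $|g(u+v)|\le\exp(2M\|v\|^2/3)$. Cauchy's estimate on a polydisc of radius $1/(j\sqrt M)$ in $j$ variables shows that every partial derivative of order $j$ is at most $2(j\sqrt M)^j$ in absolute value on $\mathcal B$.

*Step 2: local interpolation.* Put $s=K_0/\sqrt b$. Fix a center $c\in\mathbb R^d$, and let $S_c=\{u\in S:\|u-c\|\le s\}$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients in the variable $y=(u-c)/(2s)$. This norm is submultiplicative.

We use the Kergin interpolation formula (Kergin, 1980; Micchelli and Milman, 1980). It states that, for smooth $g$ and any points $v_0,\dots,v_p$, the polynomial
$$P(u)=\sum_{j=0}^p\int_{\mathsf S_j}D^jg\Big(v_0+\sum_{i=1}^j\xi_i(v_i-v_0)\Big)[u-v_0,\dots,u-v_{j-1}]\,d\xi$$
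agrees with $g$ at $v_0,\dots,v_p$. Here $\mathsf S_j=\{\xi\in\mathbb R_+^j:\sum_i\xi_i\le1\}$ has volume $1/j!$, and the term $j=0$ is $g(v_0)$.

If the points lie in $S_c$, every coordinate of $u-v_i$ has norm at most $3s$. By Step 1, the $j$-th term then has norm at most
$$\frac{2(3dsj\sqrt M)^j}{j!}\le2(9ds\sqrt M)^j .$$
Thus any $p+1$ points of $S_c$ admit an interpolant of degree at most $p$ with
$$\|P\|\le4\big(K\sqrt{M/b}\big)^p. \tag{9}$$

*Step 3: using the width.* A set $S'\subseteq S_c$ with at least $k$ points contains two points $v,v'$ at distance at least $w$. Let
$$\phi(u)=\frac{(u-v)^\top(v'-v)}{\|v'-v\|^2}.$$
Both $\phi$ and $1-\phi$ have norm at most $3s\sqrt d/w\le K/w$. If $P_1$ interpolates $g$ on $S'\setminus\{v\}$ and $P_2$ does so on $S'\setminus\{v'\}$, then $\phi P_1+(1-\phi)P_2$ interpolates $g$ on $S'$.

At most two levels of this recursion reduce $S_c$ to sets of at most $k-1$ points, to which we apply (9). Alternatively, we apply (9) to $S_c$ directly. The better choice gives an interpolant $P_c$ on $S_c$, of degree at most $k$, with
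$$\|P_c\|\le B:=K^k(M/b)^{(k-2)/2}\min\{M/b,\ w^{-2}\}.$$
If $S_c$ is empty, take $P_c=0$.

*Step 4: the statistic.* Let $c$ be the estimate formed from the first $b-1$ probes. Split the other probes into $k$ blocks of size $b$, with estimates $\hat u_1,\dots,\hat u_k$. In each monomial of $P_c$, replace the $j$-th factor by the corresponding coordinate of $(\hat u_j-c)/(2s)$, clipped to $[-1,1]$. The resulting statistic $\psi$ satisfies $|\psi|\le B$.

Fix $u\in S$. By (7), $u\in S_c$ except with probability $\beta^2$. Given such a center, each factor is clipped with probability at most $\beta^2$. Before clipping, it is at most $\sqrt b\le T$ in absolute value. So clipping changes its mean by at most $\beta$.

The factors of a monomial are independent, and $P_c(u)=g(u)$. Therefore
$$|\mathbb E_u\psi-g(u)|\le(k+2)B\beta\qquad\text{for all }u\in S .$$
It follows that $|\mu[g]-\mu'[g]|\le B\Delta_\ell(\mu,\mu')+2(k+2)B\beta$. ∎

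The users' histories are dependent, because the algorithm pools their data. The following lemma removes this difficulty.

**Lemma 5.** *Condition on $i_1,\dots,i_t$, and let user $i$ have $L_i$ visits and history $z_i$. For any algorithm and any bounded measurable $\phi\ge0$,*
$$\mathbb E\prod_{i\in V}\phi(z_i)\le\prod_{i\in V}\sup_\pi\mathbb E^\pi_\mu\,\phi(z),$$
*where the $i$-th supremum ranges over policies that serve a single user, drawn from $\mu$, exactly $L_i$ times.*

*Proof.* Let $\Phi_i(z)$ be the value of the $i$-th maximization started from the partial history $z$. Given all past observations, the posterior of $\theta_i$ depends only on the history of user $i$. In each round only one factor of $\prod_i\Phi_i$ changes, and its conditional expectation does not increase. The product is therefore a supermartingale. ∎

**Lemma 6.** *Suppose $\min\{n,t\}\ge k$, and put $\zeta=(n\min\{1,h\}^k)^{-1/2}$. With probability at least $1-5\beta$, the fit $\hat\mu$ after round $t$ has at most $m$ clusters and, for both $y\in\{\bar h,\tau\}$,*
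$$\frac1n\sum_{i\in V}D_{M(y)}(\mu|z_i,\hat\mu|z_i)\le K^k\zeta\,\Big(\frac y{\bar h}\Big)^{\frac{k-2}2}\min\Big\{\frac y{\bar h},\ \frac1{w^2}\Big\},$$
*where $w$ is the width of the pair $\mu,\hat\mu$.*

*Proof.* Take $b=\max\{1,\lfloor h/(2k+2)\rfloor\}$ and $\ell=(k+1)b-1$, so that $\bar h/K\le b\le\bar h$. Let $N$ be the number of users with at least $\ell$ visits by round $t$.

*The fit.* Condition on the arrivals, and define
$$\mathrm{LR}(\mu')=\prod_{i\in V}\frac{\mu'[\Lambda_{z_i}]}{\mu[\Lambda_{z_i}]}.$$
Any $\ell$ visits can be converted into $\ell$ probes. So, under every single-user policy with at least $\ell$ visits, the affinity between the transcript laws for $\mu$ and $\mu'$ is at most $1-\Delta_\ell(\mu,\mu')^2/8$. Lemma 5 gives
$$\mathbb E\sqrt{\mathrm{LR}(\mu')}\le\exp\big(-N\Delta_\ell(\mu,\mu')^2/8\big).$$
Write $\kappa=20d\log T$. By Markov's inequality and a union bound, with probability at least $1-\beta$,
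$$\log\mathrm{LR}(\mu')\le\kappa j-N\Delta_\ell(\mu,\mu')^2/4\quad\text{for all }j\le T,\ \mu'\in\mathcal N_j. \tag{10}$$

Move the atoms of $\mu$ to the net, and round the weights so that each keeps at least a fraction $1-1/T$ of its value. This is possible because $m\le T$. The result lies in $\mathcal N_m$ and has $\log\mathrm{LR}\ge-4$.

The selected pair $(j,\hat\mu)$ therefore satisfies $\log\mathrm{LR}(\hat\mu)\ge\kappa(j^2-m^2)-4$. If $j>m$, then $j^2-m^2\ge j+1$, which contradicts (10). Hence $j\le m$, and (10) yields $N\Delta_\ell(\mu,\hat\mu)^2\le K$.

*The number of informative users.* Let $q$ be the probability that a given user has at least $\ell$ visits.

- If $h\ge2k+2$, then $\ell\le h/2$ and $q\ge1/2$.
- Otherwise $\ell=k$. The probability of exactly $k$ visits in the first $\min\{t,n\}$ rounds then gives $q\ge\frac14(\min\{1,h\}/k)^k$.

Occupancy counts are negatively associated, so the Chernoff bound applies to $N$ (Dubhashi and Ranjan, 1998). If $nq\ge8\log(1/\beta)$, then $N\ge nq/2$ except with probability $\beta$. Together with the previous step, this gives
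$$\Delta_\ell(\mu,\hat\mu)\le K/\sqrt{nq}\le K^k\zeta. \tag{11}$$
If $nq<8\log(1/\beta)$, then (11) follows from $\Delta_\ell\le2$.

*From populations to posteriors.* Fix $\mu'$ and a single-user policy with $L$ visits. Let $P$ and $P'$ be the laws of its history $z$ under $\mu$ and $\mu'$. For any family of $M$-tests $g_z$,
$$\begin{aligned}
\mathbb E_P\big((\mu|z)[g_z]-(\mu'|z)[g_z]\big)
={}&\Big(\mathbb E_P(\mu|z)[g_z]-\mathbb E_{P'}(\mu'|z)[g_z]\Big)\\
&+(\mathbb E_{P'}-\mathbb E_P)\,(\mu'|z)[g_z].
\end{aligned}$$
Each of the two terms is at most $D_{L+M}(\mu,\mu')$. Hence
$$\mathbb E_PD_M(\mu|z,\mu'|z)\le2D_{L+M}(\mu,\mu').$$

Except with probability $\beta$, all users have at most $M(\bar h)$ visits. Apply Lemma 5 to $\phi(z)=\exp(D_{M(y)}(\mu|z,\mu'|z)/2)$, and use $e^x\le1+2x$ on $[0,1]$. A union bound gives, except with probability $2\beta$,
$$\sum_{i\in V}D_{M(y)}(\mu|z_i,\mu'|z_i)\le4nD_{2M(y)}(\mu,\mu')+K$$
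for all $\mu'\in\mathcal N_m$ and both values of $y$.

Take $\mu'=\hat\mu$, and apply Lemma 4 and (11). Since $\beta\le\zeta$ and $1/n\le\zeta$, the claim follows. ∎

The theorem now follows by inserting Lemma 6 into Lemma 3.

*Proof of Theorem 1.* By (3), the conditional expected contribution of the epoch after round $t$ is
$$X_t=\sum_{i\in V}\mathcal L(\mu|z_i,\hat\mu|z_i).$$
There are $O(\log T)$ epochs, so it suffices to bound each $X_t$. We omit additive terms $O(1)$. Lemma 3(a) always gives
$$X_t\le\min\{t,\ K\sqrt{nt}\}. \tag{12}$$
This settles the cases $n<k$ and $t<k$. It also makes the failure event of Lemma 6 negligible, so we assume the conclusion of that lemma.

Put $t_*=T^{1-1/k}$ and $\varepsilon_t=(t_*/t)^{k/2}$. Checking the cases $h\le1$ and $h\ge1$ separately gives the identity
$$n\min\{1,h\}\,\sqrt\tau\,(\tau/\bar h)^{(k-2)/2}\,\zeta=t\,\varepsilon_t .$$
Hence Lemmas 3(b) and 6 imply
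$$X_t\le K^k\,t\,\varepsilon_t\,\min\{\tau/\bar h,\ w^{-2}\}. \tag{13}$$

We claim that also
$$X_t\le Ktw+K^kt\zeta. \tag{14}$$
This follows from (12) if $|S|<k$. Otherwise, choose $k$ points of $S$ with diameter $w$, and let $u_0$ be one of them. At most one point $u_1$ of $S$ is left out. If there is one, then $|S|=2m$, so $u_1$ belongs to only one of the two supports.

For a pair of posteriors $\rho=\mu|z_i$ and $\rho'=\hat\mu|z_i$, let $p$ be the weight of $u_1$ in the one that contains it. Omit the terms involving $p$ if there is no such point. Then
$$\sigma(\rho)+\sigma(\rho')\le2w+p\|u_1-u_0\|\le4w+\|\bar\rho-\bar\rho'\|\le4w+D_1(\rho,\rho')/\lambda .$$
The last step uses the 1-tests $\lambda v^\top Y$ with $\|v\|=1$. Lemma 3(c), and Lemma 6 with $y=\bar h$, now give (14).

In the rest of the proof, we bound each minimum by a weighted geometric mean.

*Proof of (4).* Here $k\ge7$. By (12)–(14),
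$$X_t\le\min\big\{t,\ Ktw,\ K^kt\varepsilon_tw^{-2}\big\}+\min\big\{t,\ K\sqrt{nt},\ K^kt\zeta\big\}.$$
In the first minimum, use the weights $1-6/k$, $4/k$, $2/k$. The width cancels, and what remains is at most $Kt\varepsilon_t^{2/k}=Kt_*$. For the second minimum there are two cases.

- If $h\le1$, then $\zeta\le\varepsilon_t$. The weights $1-2/k$, $0$, $2/k$ give $Kt_*$.
- If $h>1$, then $\zeta=n^{-1/2}$. The weights $1-4/k$, $2/k$, $2/k$ give $Kt^{1-1/k}\le Kt_*$.

*Proof of (5).* By (12) and (13),
$$X_t\le\min\{t,\ K^kt\varepsilon_t\tau\}\le K\tau^{2/k}t_* .$$
For the other bound, put $\eta=t/T$. Since $t\tau/\bar h\le T$, the same two inequalities give
$$X_t\le\sqrt{nT}\,\min\big\{K\eta^{1/2},\ K^kn^{-1/2}\eta^{-k/2}\big\}.$$
The weights $k/(k+1)$ and $1/(k+1)$ give $K\sqrt{nT}\,n^{-1/(4m)}$. ∎

### A.2 Proof of Theorem 2

Again let $k=2m-1$. Set
$$q=\frac1{96k^3},\qquad \tau_0=\frac{32k^4}{q^2}\log\frac1q,\qquad \alpha=\sqrt{\frac{\tau_0}{\tau}},\qquad s=1-\frac1{k^2}.$$
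Since $\tau_0=O(k^{10}\log k)$, a large enough $c_0$ ensures $\alpha\le1/10$.

Each of the two items in a menu is independently $e_2$ with probability $q$, and $e_1$ otherwise. Then (1) holds with $\lambda=q^2$. A menu is *mixed* if it contains both items. This has probability $2q(1-q)\in[q,2q]$.

Let $J$ be uniform on $\{0,\dots,k-1\}$, and let $\mu_\pm$ be the law of
$$\alpha\,\big(s,\ \pm\cos(2\pi J/k)\big).$$
Both populations have $m$ clusters. Item $e_1$ has mean $\alpha s$ for every user and reveals nothing.

Averaging over the $k$-th roots of unity shows that the odd moments of $\cos(2\pi J/k)$ of order below $k$ vanish. So the second coordinate has the same first $k-1$ moments under both populations.

Since $\cos(\pi/k)\le1-2/k^2$, item $e_2$ is worse than $e_1$ by at least $\alpha/k^2$ in every cluster of either population, with one exception. The exception is the *top* cluster $\alpha(s,1)$ of $\mu_+$. It has frequency $1/k$, and there $e_2$ is better by $\alpha/k^2$.

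Under $\mu_-$ we thus have $R_T^*=0$, and each choice of $e_2$ from a mixed menu costs at least $\alpha/k^2$. Under $\mu_+$ the opposite choice is the costly one, as the first claim shows.

**Claim 1.** *Let $t\le T/2$, and let $\rho$ be a belief on the support of $\mu_+$ that gives the top cluster weight at least $1/(2k)$. Then $A_t(\rho,\{e_1,e_2\},e_1)\ge\alpha/(32k^3)$.*

*Proof.* Let $G_t$ be the largest expected sum of $u^\top x-\alpha s$ obtainable from one user $u\sim\rho$ in rounds $t,\dots,T$. Maximizing this gain is equivalent to minimizing regret.

Let $F$ be the optimal total gain when $e_2$ is played at a visit in round $t$, minus $G_{t+1}$. Playing $e_1$ instead yields exactly $G_{t+1}$. So the gap in the claim is $F_+=\max\{F,0\}$, and
$$G_t-G_{t+1}=\frac{q^2F+2q(1-q)F_+}{n}\le\frac{2q}nF_+ .$$

Put $H=T-t$. Under the policy attaining $G_{t+1}$, some round contributes at least $G_{t+1}/H$ in expectation. Given one more round, we can start this policy one round earlier and play that round twice, forgetting the first copy. Thus $G_t-G_{t+1}\ge G_{t+1}/H$, and
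$$F_+\ge\frac{n\,G_{t+1}}{2qH}. \tag{15}$$

To bound $G_{t+1}$ from below, use the following policy. For $\lfloor H/2\rfloor\ge T/8$ rounds, play $e_2$ only when forced. Afterwards, choose $e_2$ from mixed menus if and only if the average payoff of those forced plays exceeds $\alpha s$. If there were none, choose $e_1$.

The number $Z$ of these forced plays is binomial with success probability $q^2/n$. By Hoeffding's inequality, in each cluster the decision is wrong with probability at most
$$\mathbb E\,e^{-Z\alpha^2/(2k^4)}\le\exp\Big(-\frac{\tau q^2\alpha^2}{32k^4}\Big)=q .$$

Correct decisions on the top cluster gain at least
$$\frac1{2k}\cdot\frac12\cdot\frac{qH}{2n}\cdot\frac\alpha{k^2}.$$
Any play of $e_2$ loses at most $2\alpha$. In expectation, there are at most $q^2H/n$ forced plays and at most $2q^2H/n$ plays caused by a wrong decision. Hence
$$G_{t+1}\ge\frac{\alpha qH}n\Big(\frac1{8k^3}-6q\Big)=\frac{\alpha qH}{16k^3n},$$
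and (15) completes the proof. ∎

Now put $\vartheta=n^{-1/k}/100$ and $t_0=\lfloor\vartheta n/\alpha^2\rfloor$. Then $\vartheta n/(2\alpha^2)\le t_0\le T/2$.

**Claim 2.** *For any algorithm, the laws of the first $t_0$ rounds under $\mu_+$ and $\mu_-$ are within $1/100$ in total variation.*

*Proof.* Reveal the arrivals and, for each user with $L$ visits in these rounds, reveal $L$ payoffs of $e_2$. The interaction can be simulated from this information.

Let $f_\pm$ be the densities of one user's $L$ payoffs with respect to the uniform law on $\{-1,1\}^L$. The second coordinate has mean zero, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So Jensen's inequality gives $f_-\ge e^{-L\alpha^2}$.

The Fourier coefficient of $f_\pm$ on a set of size $j$ is the $j$-th moment of the second coordinate. By Parseval's identity and the matching of moments,
$$\chi^2(f_+\|f_-)\le4e^{L\alpha^2}\sum_{j\ge k}\binom Lj\alpha^{2j}\le4\binom Lk\alpha^{2k}\,\xi^L,\qquad \xi=e^{2\alpha^2}.$$
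For $L\sim\mathrm{Bin}(t_0,1/n)$,
$$\mathbb E\Big[\binom Lk\xi^L\Big]\le\frac{(\xi t_0/n)^k}{k!}\,e^{(\xi-1)t_0/n}\le\frac{2\,(2t_0/n)^k}{k!}.$$
Given the arrivals, the users' revealed payoffs are independent. The total Kullback–Leibler divergence is therefore at most
$$\frac{8n(2\vartheta)^k}{k!}=\frac{8}{50^k\,k!}<10^{-4}.$$
Pinsker's inequality gives the claim. ∎

**Claim 3.** *Under $\mu_+$, for each user $i$ and each $t\le t_0$, the posterior $\mu_{i,t}$ gives the top cluster weight less than $1/(2k)$ with probability at most $1/3$.*

*Proof.* Let $P$ be the law of the observations before round $t$, and let $P'$ be their law given that user $i$ is in the top cluster. The event in question is $E=\{dP'/dP<1/2\}$. It satisfies
$$P(E)\le2\big(P(E)-P'(E)\big)\le2\,\mathrm{TV}(P,P').$$
By convexity and the chain rule,
$$\mathrm{KL}(P\|P')\le\frac{t_0}n\cdot\frac{4\alpha^2}{1-\alpha^2}\le0.041 .$$
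Pinsker's inequality gives $P(E)<1/3$. ∎

*Proof of Theorem 2.* For $t\le t_0$, let $p_t^\pm$ be the probability under $\mu_\pm$ of choosing $e_2$ in round $t$, given that the menu is mixed. The menu is independent of the past, so Claim 2 gives $|p_t^+-p_t^-|\le1/100$.

By (3) and Claims 1 and 3, the two excess regrets sum to at least
$$2q(1-q)\sum_{t\le t_0}\frac\alpha{32k^3}\Big(p_t^-+\frac23-p_t^+\Big)\ \ge\ \frac{q\,\alpha\,t_0}{64k^3}.$$
Finally,
$$\alpha t_0\ge\frac{n^{1-1/k}}{200\,\alpha}=\frac{n^{-1/k}\sqrt{nT}}{200\sqrt{\tau_0}},$$
and $k^3\sqrt{\tau_0}/q=O(m^{12})$. ∎

### A.3 Derivation of the Reference Value

The algorithm's choices depend only on observed data and private randomness. So the likelihood of $(\theta_1,\dots,\theta_n)$ factorizes over users, and the posterior of $\theta_i$ is $\mu|z_i$.

Let $\Psi_t=\sum_iU_t(\mu_{i,t})$. Each user arrives with probability $1/n$, so (2) gives
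$$\mathbb E\big[r(\theta_{i_t},C_t,x_t)+\Psi_{t+1}-\Psi_t\big]=\mathbb E\,A_t(\mu_{i_t,t},C_t,x_t).$$
Summing over $t$ yields
$$R_T=nU_1(\mu)+\mathbb E\sum_tA_t(\mu_{i_t,t},C_t,x_t).$$
An algorithm that knows $\mu$ and $\mathcal D$ can make every gap zero. This proves $R_T^*=nU_1(\mu)$ and (3).

### A.4 Further Comments

**The empirical version.** We prove the last assertion of Theorem 1. Consider the epoch after round $t$. Let $\hat{\mathcal D}$ be the empirical menu distribution, and let $\hat Q,\hat U$ be the corresponding solutions of (2).

The map $v\mapsto\min_{x\in C}(v^\top x)^2$ is bounded and 2-Lipschitz on the unit sphere. By Hoeffding's inequality and a net, $\hat{\mathcal D}$ satisfies (1) with $\lambda/2$, except with probability $\beta$, once $t\ge K$. Earlier epochs cost at most $K$ in total.

Lemma 1 then applies to minimizers of $\hat Q$. So Lemma 2 and parts (a) and (c) of Lemma 3 remain valid. Lemmas 4–6 do not depend on how items are chosen. Only Lemma 3(b) needs attention.

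Consider the beliefs supported on at most $m$ net points, a class closed under updating. By Lemma 1, the function
$$C\mapsto\min_{x\in C}Q_s(\rho,C,x)-U_{s+1}(\rho)$$
is bounded by $K$. It is $2T$-Lipschitz in the weights of $\rho$ for the $\ell_1$ norm, because $Q_s$ and $U_{s+1}$ are infima of linear functions with coefficients in $[0,T]$.

By Hoeffding's inequality and another net, its means under $\hat{\mathcal D}$ and $\mathcal D$ differ by at most $K/\sqrt t$, simultaneously for all $s$ and all such $\rho$, except with probability $\beta$. In the supremum norm over this class, (2) now gives
$$\|\hat U_s-U_s\|\le\|\hat U_{s+1}-U_{s+1}\|+\frac K{n\sqrt t},$$
and hence $\|\hat Q_s-Q_s\|\le K\tau/\sqrt t$.

Summing gaps over a user's remaining visits shows that the empirical policy for $\rho'$ is within $K\tau^2/\sqrt t$ of optimal for $\rho'$. In the proof of Lemma 3(b), compare it with the exact policy $\pi(\rho)$. The bound on $\rho'[f]$ grows by $K\tau^2/\sqrt t$, so (13) grows by $KT\tau/\sqrt t$. In view of (12), the extra cost of the epoch is at most
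$$K\min\Big\{t,\ \frac T{\sqrt\tau},\ \frac{T\tau}{\sqrt t}\Big\}\le KT^{6/7},$$
by the weights $1/7$, $4/7$, $2/7$. ∎

**Weaker diversity.** Suppose only that a uniformly random item of a random menu has second moment matrix at least $\lambda_0I$. With probability $\epsilon$, let the learner replace the menu by one random item from it. The new menus satisfy (1) with $\lambda=\epsilon\lambda_0$.

By delay, this lowers the best achievable payoff by at most $\epsilon T$. Theorem 1 is polynomial in $1/\lambda$. So choosing $\epsilon=T^{-c/m}$, for a small absolute constant $c>0$, gives excess regret $\mathrm{poly}(m,1/\lambda_0,\log T)\,T^{1-c/m}$. This choice uses $m$.

### A.5 Related Work

The protocol and condition (1) come from Gentile et al. (2014). Li et al. (2019) allow nonuniform arrivals. Li et al. (2025) remove the variance hypothesis and obtain regret of order $nd/(\gamma^2\lambda_0)+d\sqrt{mT}$, up to logarithms, when the separation $\gamma$ is known.

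For finite arm sets, Maillard and Mannor (2014) introduced latent bandits. Pal et al. (2023), Lee et al. (2023) and Lu and Zhang (2026) study worst-case total regret in that model. Such bounds must include the cost of classifying users, so they cannot be sublinear in the worst case when $T=O(n)$. Hong et al. (2020) study the single-user problem given a model of the clusters.

The closest benchmark to ours is that of Kwon et al. (2022). They learn a nearly Bayes-optimal policy for an unknown mixture by matching moments up to order $2m-1$. Their users, like those of Zhou and Brunskill (2016), arrive one after another, so complete histories are available from the start. In our protocol, histories grow in parallel, and early decisions precede the evidence needed to make them. We know of no earlier matching bounds on excess regret in this protocol.

Several ingredients are borrowed.

- The threshold of $2m-1$ observations per individual is classical in mixture estimation (Rabani et al., 2014; Vandermeulen and Scott, 2019).
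- Wu and Yang (2020) use polynomial interpolation to compare mixtures through their moments. Lemma 4 follows this approach, and adds adaptive tests, localization and the dependence on the width.
- Raghavan et al. (2020) use diverse greedy data to simulate the observations of other algorithms. Lemma 1 applies that idea to a single optimal action.
- Fitting a prior and acting on it is the empirical Bayes principle of Robbins (1956). The likelihood argument behind (10) is in the style of Barron and Cover (1991).

### A.6 Open Questions

First, the worst case over all $n$ remains open for $m=2$ and $m=3$, because the cancellation of the width in the proof of (4) requires $k\ge6$. Second, at very long horizons the fraction in Remark 2 is only known to lie between $n^{-1/(2m-1)}$ and $n^{-1/(4m)}$. Third, we do not know whether the exact exponent survives without (1). Fourth, it would be valuable to attain (4) with a running time close to that of CLUB.
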